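# HOW FAR THE ACCURACY OF ESTIMATION CAN BE IMPROVED IN A DESIGNED EXPERIMENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A random normalizing factor, in the sense of Lepski, announces an improved accuracy when a structural hypothesis is accepted, and stays valid when the hypothesis is false. We study the best such accuracy when design points may be chosen sequentially, at random and repeatedly. Assume that the law of the response at each single point can be estimated at the parametric rate. Then, for an arbitrary class and an arbitrary metric loss, the best accuracy is bounded on both sides by one two-point modulus of continuity. No entropy of the class appears, only that of the hypothesis. For a parametric hypothesis the bounds differ by a logarithmic factor in the sample size, which cannot be removed in general. For larger hypotheses they may differ by a power. In Gaussian regression we also find exact orders in two cases: the zero hypothesis against any sign-invariant alternative, and any hypothesis containing an interior point of a Hölder ball, with the $L_p$ loss of the function or of a derivative.

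## 1. Introduction

Minimax rates over large classes are slow. Lepski (1997) proposed to test a hypothesis under which estimation is easier and, if it is accepted, to announce a better accuracy that is valid over the whole class. He posed the problem for an abstract experiment and solved it for a Hölder class, the $L_2$ loss and two hypotheses in white noise. We treat arbitrary classes and losses, in experiments where the statistician chooses the design.

Let $\Sigma$ be a set of parameters and $\mathcal Z$ a measurable space of design points. Under $f\in\Sigma$, a response at $z$ has a jointly measurable density $\pi_f(z,\cdot)$ with respect to a fixed $\sigma$-finite measure. For $i=1,\dots,n$ the statistician chooses $Z_i$, using the past and auxiliary randomization, and observes a fresh response $Y_i$ at $Z_i$. Points may be repeated. We write $\mathbf P_f,\mathbf E_f$ for the resulting law and expectation. The loss is a pseudometric $d$ on a set containing $\Sigma$. The hypothesis is
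$$\mathbf H_0:\ f\in\Sigma_0,\qquad \emptyset\ne\Sigma_0\subset\Sigma .$$

**1.1. Random normalizing factors.** Fix $0<\alpha,\gamma\le1/6$ and $q>0$, and put $\ell=\lceil\log_2(1/\alpha)\rceil$.

**Definition 1.** *A procedure consists of a design, an estimator $\hat f$ and an event $\mathcal A$ such that $\mathbf P_f(\mathcal A)\ge1-\alpha$ for all $f\in\Sigma_0$. It has radius $r>0$ if*
$$\sup_{f\in\Sigma}\mathbf P_f\{\mathcal A,\ d(\hat f,f)>r\}\le\gamma .$$
*Let $r_n$ be the infimum of the radii of all procedures, and let*
$$\varphi_n^*=\inf_{\rm procedures}\ \sup_{f\in\Sigma}\big(\mathbf E_f\,d^q(\hat f,f)I\{\mathcal A\}\big)^{1/q}.$$

The number $\varphi_n^*$ is the improved value of Lepski's optimal random normalizing factor. Indeed, a two-valued factor with bounded risk cannot have an improved value of smaller order. Conversely, half of the observations can be kept for a minimax estimator on $\Sigma$, to be used outside $\mathcal A$. This costs only a constant when halving $n$ does not change the order of the rates. By Markov's inequality,
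$$r_n\le\gamma^{-1/q}\varphi_n^*. \tag{1.1}$$

In white noise of level $n^{-1/2}$, with smoothness $\beta$, $L_2$ loss, a parametric hypothesis and fixed $\alpha$, Lepski found the value $n^{-2\beta/(4\beta+1)}$. The theory was developed by Hoffmann and Lepski (2002), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), Carpentier (2013) and, recently, Aronow and Lopatto (2026). Low (1997) showed the obstruction behind the negative results for the uniform norm. In these works the design is given, and the answer contains a testing rate that has to be computed for each class and loss.

**1.2. The modulus and the main result.** For two conditional densities and a probability measure $\mu$ on $\mathcal Z$ put
$$H_z^2(\pi,\pi')=\int\Big(\sqrt{\pi(z,\cdot)}-\sqrt{\pi'(z,\cdot)}\Big)^2,\qquad H_\mu^2=\int H_z^2\,\mu(dz).$$
In these expressions we write $f$ for $\pi_f$. Let $\mathcal R$ be the set of finite convex combinations of the $\pi_f$, $f\in\Sigma_0$.

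**Definition 2.** *With the convention $\sup\emptyset=0$, the modulus of the problem is*
$$\Omega(\delta)=\sup_{R\in\mathcal R}\ \inf_\mu\ \sup\big\{d(f,f_0):\ f\in\Sigma,\ f_0\in\Sigma_0,\ H_\mu(f,R)\le\delta,\ H_\mu(f_0,R)\le\delta\big\}.$$

Let $N(\epsilon)$ be the least number of points of $\Sigma_0$ that form an $\epsilon$-net of $\Sigma_0$ for $\sup_zH_z$. The only assumption on $\Sigma$ concerns one design point at a time.

**A.** There is $\kappa\ge1$ with the following property. From $z$ and any number $K$ of independent responses at $z$, one can measurably construct a density $\hat\pi$ such that
$$\mathbf E_f\int\big(\sqrt{\hat\pi}-\sqrt{\pi_f(z,\cdot)}\big)^2\le\kappa/K\qquad\text{for all }f\in\Sigma,\ z\in\mathcal Z .$$

**Theorem 1.** *For every experiment, class, loss and hypothesis,*
$$r_n\ge\tfrac12\,\Omega\Big(\frac1{50\sqrt n}\Big). \tag{1.2}$$
*Suppose that **A** holds, $0<\delta\le1$ and*
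$$n\delta^2\ge10^4\,\ell\,\big\{\ln N(\delta/50)+\kappa\ln(2/\delta)\big\}. \tag{1.3}$$
*Then*
$$r_n\le\Omega\Big(\delta\sqrt{1+6\ln(\ell/\gamma)}\Big),\qquad (\varphi_n^*)^q\le\ell\sum_{i\ge1}\Omega^q(2^i\delta)\,e^{-(2^{i-1}-1)/6}. \tag{1.4}$$
*The bounds (1.4) hold with estimators taking values in $\Sigma_0$.*

Thus $\Sigma$ enters only through $\kappa$ and through comparisons of two points. It need not be compact or convex, and need not admit a consistent estimator.

**Remark 1.** None of the ingredients of (1.3) can be dropped. For bounded Gaussian regression with $L_2$ loss one has $\Omega(\delta)\le C\delta$. Theorem 3 below then shows that the logarithm is needed for a simple hypothesis, and that the entropy term is needed for a smoothness hypothesis. Lepski's white noise model is an experiment with one design point in which **A** fails. There too $\Omega(\delta)\le C\delta$, and his lower bound shows that (1.4) is false.

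**Remark 2.** For a nonparametric hypothesis, (1.2) and (1.4) can differ by a power of $n$. We do not close this gap in general. Theorem 3 closes it for Hölder balls.

## 2. Application to confidence sets

Given a procedure of radius $r$, report the ball of radius $r$ about $\hat f$ on $\mathcal A$, and report $\Sigma$ otherwise. This set has coverage $1-\gamma$ over $\Sigma$, and it is small with probability $1-\alpha$ under $\mathbf H_0$. Conversely, a confidence ball with these two properties defines a procedure.

Call the hypothesis *parametric* if $\ln N(\epsilon)=O(\ln(1/\epsilon))$ as $\epsilon\to0$. In Gaussian regression this follows from Lepski's conditions A1 and A2. The next statement is immediate from Theorem 1.

**Corollary 1.** *Let **A** hold.*

1. *If $N(\epsilon)<\infty$ for all $\epsilon>0$, then $r_n\to0$ if and only if $\Omega(\delta)\to0$ as $\delta\to0$.*
2. *If the hypothesis is parametric, then for large $n$*
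$$\tfrac12\,\Omega\big(c/\sqrt n\big)\le r_n\le\Omega\big(C\sqrt{\ln n/n}\big).$$
*If in addition $\Omega(\delta)=\delta^{b+o(1)}$, then $r_n=n^{-b/2+o(1)}$. This last conclusion persists when $\alpha$ and $\gamma$ decrease like powers of $n$.*

## 3. Relations to sequential testing and to interactive decision making

Let $\Sigma$ be the disjoint union of $\Sigma_0$ and a nonempty set $\Sigma_1$. Let $n^*$ be the least $n$ for which some design and test distinguish them with both errors at most $1/6$. Put
$$\mathcal I=\inf_{R\in\mathcal R}\ \sup_\mu\ \max_{j=0,1}\ \inf_{f\in\Sigma_j}H_\mu^2(f,R).$$

**Proposition 1.** *Under **A**, with absolute constants $c,C>0$,*
$$\frac c{\mathcal I}\le n^*\le\frac C{\mathcal I}\Big\{\ln N\big(c\sqrt{\mathcal I}\big)+\kappa\ln\frac4{\mathcal I}\Big\}.$$

For $\Sigma_0=\{f_0\}$ one has $\mathcal I=\sup_\mu\inf_{f\in\Sigma_1}H^2_\mu(f,f_0)$. This is the Hellinger form of the information number of Chernoff (1959). His theory and its extension by Albert (1961) are asymptotic in the error probability. The nonasymptotic bound of Mukherjee, Tripathy and Nowak (2022) contains the logarithm of the number of states. Proposition 1 has no such term for $\Sigma_1$.

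**Remark 3.** Mixtures are needed in $\mathcal R$. Take $M$ design points with noiseless responses, let $\Sigma_0$ consist of the indicators of single points, and let $\Sigma_1=\{0\}$. One observation distinguishes any given member of $\Sigma_0$ from $0$, whereas $n^*\asymp M$.

The closest general result is that of Foster, Golowich and Han (2023). They bound the risk of an interactive decision problem by their constrained decision-estimation coefficient, at radii of order $n^{-1/2}$ and $(\ln|\Sigma|/n)^{1/2}$. Definition 2, the bound (1.2) and the first stage of our procedure follow their ideas. The new point in Theorem 1 is that the entropy of $\Sigma_0$ suffices for a guarantee over all of $\Sigma$.

Other tools are borrowed as well.

- Searching first and verifying afterwards is used for bandits by Karnin (2016).
- Sampling many points coarsely and a few points finely is Levin's device from property testing; see Levi, Ron and Rubinfeld (2013) and Berman, Raskhodnikova and Yaroslavtsev (2014).
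- Lee and Valiant (2021) discard points by a random walk. Lee, Barber and Willett (2023) use repeated responses for distribution-free inference.
- Our weights are those of Orseau, Lattimore and Legg (2017), and Lemma 2 is a version of an inequality of Baraud and Birgé (2018).

## 4. Examples of models and losses

**4.1. Responses.** Assumption **A** holds for every class $\Sigma$ in the usual regression models. For Gaussian responses with known variance, and for Poisson responses, plugging in the sample mean gives $\kappa=1$. For responses with $M\ge2$ categories, the empirical frequencies give $\kappa=M-1$. Birgé (1983) constructs such estimators for families of bounded metric dimension.

**4.2. Convex classes.** Let $Y_i=(Tf)(Z_i)+\xi_i$, where $T$ is linear and the $\xi_i$ are independent $\mathcal N(0,1)$. Suppose that $\Sigma$ is convex and symmetric, $|Tf|\le L$ on $\Sigma$, $0\in\Sigma_0$, and $d(f,f')=\|f-f'\|$ for a seminorm. Put
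$$\omega(\delta)=\inf_\mu\sup\big\{\|g\|:\ g\in\Sigma,\ \|Tg\|_{L_2(\mu)}\le\delta\big\}.$$

**Proposition 2.** *One has $\omega(\delta)\le\Omega(\delta)\le C(L)\,\omega(\delta)$. If the hypothesis is parametric, then for large $n$ both $r_n$ and $\varphi_n^*$ lie between $c\,\omega(n^{-1/2})$ and $C\omega(\sqrt{\ln n/n})$. The latter is at most $C\sqrt{\ln n}\,\omega(n^{-1/2})$.*

The function $\omega$ is the modulus of optimal recovery under deterministic noise, for the best design. Such moduli govern the estimation of one linear functional (Donoho (1994)). Here they govern every seminorm loss.

**4.3. Deconvolution.** On the $s$-dimensional torus, let $\Sigma$ be an $L_2$-Sobolev ball of order $\beta>0$, with $L_2$ loss. Let $T$ be a convolution whose multipliers have modulus of order $(1+|j|)^{-\tau}$, where $\tau\ge0$ and $\beta+\tau>s/2$.

Hölder's inequality with the uniform design gives $\omega(\delta)\le C\delta^{\beta/(\beta+\tau)}$. One cosine of frequency of order $\delta^{-1/(\beta+\tau)}$ gives the reverse bound for every design. Under a parametric hypothesis containing $0$ we get $\varphi_n^*=n^{-\beta/(2\beta+2\tau)+o(1)}$. The exponent does not depend on $s$.

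**4.4. No smoothness.** In Section 4.2 let $\mathcal Z$ be a compact metric space, $T$ the identity and $\Sigma$ the whole unit ball of $C(\mathcal Z)$. Lepski singled out the uniform norm as a loss that permits no improvement. In this model it is essentially the only obstruction.

**Proposition 3.** *Let $\|\cdot\|\le\|\cdot\|_\infty$ be a seminorm on $C(\mathcal Z)$, and let $\Sigma_0\ni0$ be totally bounded in the uniform norm. Then $r_n\to0$ if and only if there is no infinite-dimensional subspace on which $\|\cdot\|$ is equivalent to $\|\cdot\|_\infty$.*

## 5. Gaussian regression model

In this section $Y_i=f(Z_i)+\xi_i$, with independent $\mathcal N(0,1)$ errors. We obtain bounds with no logarithmic gap.

**5.1. Sign-invariant alternatives.** Let $\mathcal Z$ be a Borel subset of a Euclidean space, for instance a finite set. Call a class $\mathcal G$ of Borel functions *sign-invariant* if it is closed under multiplication by Borel functions with values $\pm1$. Define
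$$\mathcal C(\mathcal G)=\inf\Big\{\int a^{-2}\,m(dz,da):\ \ m\{(z,a):|g(z)|\ge a\}\ge1\ \text{ for all }g\in\mathcal G\Big\},$$
where $m$ runs over measures on $\mathcal Z\times(0,1]$.

**Theorem 2.** *Let $\Sigma_0=\{0\}$, and let $\Sigma_1=\mathcal G$ be sign-invariant. Then, with absolute constants,*
$$c\,\mathcal C(\mathcal G)\le n^*\le C\,\mathcal C(\mathcal G).$$

This is a noisy counterpart of the description of randomized certificate complexity by a linear program (Aaronson (2008)). The upper bound does not use sign invariance. The lower bound needs it.

**Proposition 4.** *Without sign invariance, $\mathcal C(\mathcal G)/n^*$ can be arbitrarily large.*

**5.2. Arbitrary hypotheses in a Hölder ball.** Let $\mathcal Z=[0,1]^s$ and $\Sigma=\{f:\|f\|_{C^\beta}\le Q\}$. The norm bounds all derivatives of order less than $\beta$ and the Hölder constants of the highest ones. Fix $1\le p\le\infty$ and a multi-index $\nu$ of order $k$, $0\le k<\beta$. Put
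$$d(f,f')=\|D^\nu(f-f')\|_p,\qquad\beta'=\beta-k,\qquad p^*=2\beta/\beta',$$
$$\psi_n=\begin{cases}n^{-\beta'/(2\beta)},&p<p^*,\\ (\ln n/n)^{\beta'/(2\beta)},&p=p^*,\\ n^{-(\beta'+s/p)/(2\beta+s)},&p>p^*.\end{cases}$$
Let $e_n(\Sigma_0)$ be the accuracy available when $\mathbf H_0$ is known to hold. It is the infimum of those $r$ for which some design and estimator satisfy $\sup_{\Sigma_0}\mathbf P_f\{d(\hat f,f)>r\}\le1/3$.

**Theorem 3.** *Let $\Sigma_0$ be any subset of $\Sigma$ containing a function $f_0$ with $\|f_0\|_{C^\beta}<Q$. Put $n_1=\lfloor n/(2\ell)\rfloor$. Then for large $n$*
$$c\,\big(e_n(\Sigma_0)+\psi_n\big)\le r_n\le\gamma^{-1/q}\varphi_n^*\le C\,\big(e_{n_1}(\Sigma_0)+\psi_n\big).$$
*The constants depend only on $\beta,s,Q,\nu,p,q,\alpha,\gamma$ and $Q-\|f_0\|_{C^\beta}$.*

Put $\varphi_n(\Sigma)=n^{-\beta'/(2\beta+s)}$ for $p<\infty$, and $\varphi_n(\Sigma)=(\ln n/n)^{\beta'/(2\beta+s)}$ for $p=\infty$. These classical rates (Stone (1982)) are attained by local polynomials on a grid. Sequential design does not improve them. For the $L_2$ loss this is due to Castro, Willett and Nowak (2005).

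**Proposition 5.** *For large $n$, $e_n(\Sigma)\ge c\,\varphi_n(\Sigma)$.*

Since $\psi_n=o(\varphi_n(\Sigma))$ in all cases, Theorem 3 shows exactly which hypotheses lead to an improvement.

**Corollary 2.** *Under the conditions of Theorem 3, $\varphi_n^*=o(\varphi_n(\Sigma))$ if and only if $e_n(\Sigma_0)=o(\varphi_n(\Sigma))$. This includes $p=\infty$, where the gain is at most logarithmic.*

**Remark 4 (additive structure).** Let $k=0$, $p<\infty$, $s\ge2$, and let $\Sigma_0$ consist of the additive functions in $\Sigma$. Sampling along the axes, and Proposition 5 in one variable, give $e_n(\Sigma_0)\asymp n^{-\beta/(2\beta+1)}$. Hence $\varphi_n^*$ has this univariate order exactly when
$$p\le\frac{s(2\beta+1)}{\beta(s-1)} .$$
Lepski's Conjecture 1, with the rate $n^{-2\beta/(4\beta+s)}$, concerns independent design points, which we do not study.

**Remark 5 (smoothness).** Let $\Sigma_0$ be the intersection of $\Sigma$ with a Hölder ball of order $\beta_1>\beta$, and let $p<p^*$. Then $e_n(\Sigma_0)\asymp n^{-(\beta_1-k)/(2\beta_1+s)}$. This is the order of $\varphi_n^*$ exactly when $2k(\beta_1-\beta)\le s(\beta-k)$.

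## 6. Proofs of Theorems 1–3

We use one reduction twice. Take a procedure of radius $r$ and $f_0\in\Sigma_0$, and put $B=\mathcal A\cap\{d(\hat f,f_0)\le r\}$. Then
$$\mathbf P_{f_0}(B)-\mathbf P_f(B)\ge1-\alpha-2\gamma\ge\tfrac12\qquad\text{if }f\in\Sigma,\ d(f,f_0)>2r. \tag{6.1}$$

**6.1. Proof of Theorem 1.** We first describe an *inspection* of an unknown function $u\ge0$ on $\mathcal Z$.

Suppose that, for each point $z$ and level $a$, a set of $K(a)$ fresh observations gives an estimate of $u(z)$ with mean square error at most $a^2/64$. Call this estimate a *reading*. It is *high* if it exceeds $3a/4$, and *low* otherwise.

Given a finite measure $m$, draw a Poisson process of pairs $(z,a)$ with intensity $m$. At each pair take readings until the low ones outnumber the high ones. The inspection *passes* if this is completed at all pairs within $n_1$ observations. Otherwise it is stopped and *fails*.

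**Lemma 1.** *The inspection satisfies*
$$\mathbf P(\text{pass})\le\exp\big(-\tfrac23\,m\{u(z)\ge a\}\big),\qquad \mathbf P(\text{fail})\le m\{u(z)>a/2\}+\frac2{n_1}\int K(a)\,dm .$$

**Lemma 2.** *Let $\pi,\pi',\bar\pi$ be probability densities, and let $\zeta=(\sqrt{\pi'}-\sqrt{\bar\pi})/(\sqrt{\pi'}+\sqrt{\bar\pi})$, with $0/0=0$. Then*
$$\int\zeta\,\pi\ge\tfrac18\big\|\sqrt\pi-\sqrt{\bar\pi}\big\|_2^2-\tfrac54\big\|\sqrt\pi-\sqrt{\pi'}\big\|_2^2 .$$

**Lemma 3.** *Let $\mathbf P,\mathbf P'$ be the laws generated by the same design and by conditional densities $\pi,\pi'$. For every event $B$,*
$$|\mathbf P(B)-\mathbf P'(B)|\le3\Big(\mathbf E\sum_{i\le n}H_{Z_i}^2(\pi,\pi')\Big)^{1/3}.$$

6.1.1. *Proof of the theorem.*

**I (Upper bound).** Let a probability measure $\mu_R$ be assigned to each $R\in\mathcal R$. It will be chosen in step 3. We construct a *run* that uses at most $2n_1$ observations, where $n_1=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$.

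**1. Search.** Put $\epsilon=\delta/50$, and let $f_1,\dots,f_N$ be a minimal $\epsilon$-net of $\Sigma_0$. Start with the weights $w_1(j)=1/N$. At time $i$ put $\bar\pi_i=\sum_jw_i(j)\pi_{f_j}$.

Round $w_i$ to a vector $w_i'$ in a fixed finite subset of the simplex, so that $\|\sqrt{w_i}-\sqrt{w_i'}\|_2\le\epsilon$. Let $R_i$ be the mixture with weights $w_i'$. The triangle inequality in $\mathbf R^N$ gives $H_z(R_i,\bar\pi_i)\le\epsilon$ for all $z$. Since $R_i$ takes finitely many values, every choice that depends on it is measurable.

Draw $Z_i$ from $\mu_{R_i}$, observe $Y_i$, and put
$$w_{i+1}(j)=w_i(j)\cdot\frac12\Big(1+\frac{\pi_{f_j}(Z_i,Y_i)}{\bar\pi_i(Z_i,Y_i)}\Big),$$
where $0/0=1$. The weights remain positive and sum to one. After $n_1$ steps choose $i$ uniformly from $\{1,\dots,n_1\}$, and put $R=R_i$ and $U=H_{\mu_R}(f,R)$.

Let $f\in\Sigma_0$, and let $f_j$ be within $\epsilon$ of $f$. Let $\zeta_i$ be the function $\zeta$ of Lemma 2 for $\pi'=\pi_{f_j}$ and $\bar\pi=\bar\pi_i$, evaluated at $(Z_i,Y_i)$. For $x\ge0$,
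$$\ln\frac{1+x^2}2\ge2\ln\frac{1+x}2\ge2\,\frac{x-1}{x+1}.$$
Therefore $1\ge w_{n_1+1}(j)\ge N^{-1}\exp(2\sum_i\zeta_i)$. Take logarithms and expectations, and apply Lemma 2 conditionally on the past and on $Z_i$. This gives
$$\frac1{n_1}\sum_i\mathbf E_fH_{Z_i}^2(f,\bar\pi_i)\le\frac{4\ln N}{n_1}+10\epsilon^2 .$$
Replacing $\bar\pi_i$ by $R_i$ and using (1.3), we obtain
$$\mathbf E_fU^2\le\frac{8\ln N}{n_1}+22\epsilon^2\le\frac{\delta^2}{50},\qquad f\in\Sigma_0. \tag{6.2}$$

**2. Inspection.** Given the search, inspect $u(z)=H_z(f,R)\le\sqrt2$. Use the levels $a_j=2^j\delta\le\sqrt2$, $j\ge0$, with intensity $4^j\mu_R$ at level $a_j$. There are at most $3\ln(2/\delta)$ levels.

By **A** and the triangle inequality, the Hellinger distance from $\hat\pi$ to $R(z,\cdot)$ is a reading with $K(a)=\lceil64\kappa/a^2\rceil\le66\kappa/a^2$. Summation over the levels gives, for every $f\in\Sigma$,
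$$m\{u\ge a\}\ge\frac14\Big(\frac{U^2}{\delta^2}-1\Big),\qquad m\{u>a/2\}\le\frac{16\,U^2}{3\,\delta^2},\qquad\int K\,dm\le\frac{198\,\kappa\ln(2/\delta)}{\delta^2}.$$

Let $\mathcal A_1$ be the event that the inspection passes and that some element of $\Sigma_0$ is within $H_{\mu_R}$-distance $\delta$ of $R$. On $\mathcal A_1$ let $\hat f$ be such an element. For $f\in\Sigma_0$, Lemma 1, (6.2) and (1.3) give
$$\mathbf P_f(\mathcal A_1^c)\le\frac1{50}+\frac{16}{150}+\frac14<\frac12 .$$
For every $f\in\Sigma$ and $t\ge1$, Lemma 1 gives
$$\mathbf P_f\{\mathcal A_1,\ U>t\delta\}\le e^{-(t^2-1)/6}. \tag{6.3}$$

**3. Choice of the measures.** Make $\ell$ independent runs. Let $\mathcal A$ be the event that one of them accepts, and take $\hat f$ from the first that does. Outside $\mathcal A$ take any fixed point of $\Sigma_0$. Then $\mathbf P_f(\mathcal A)\ge1-2^{-\ell}\ge1-\alpha$ on $\Sigma_0$.

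Fix $\eta>0$ and put $t^2=1+6\ln(\ell/\gamma)$. Choose $\mu_R$ so that the inner supremum in Definition 2, at $t\delta$, is at most $\Omega(t\delta)+\eta$. On $\mathcal A_1\cap\{U\le t\delta\}$ we then have $d(\hat f,f)\le\Omega(t\delta)+\eta$. By (6.3) and a union bound over the runs, the procedure has this radius.

For the second bound take $\mu_R=\sum_{i\ge1}2^{-i}\mu_{R,i}$, where $\mu_{R,i}$ is chosen in the same way at $2^i\delta$. Let $i\ge1$ be the least index with $U^2\le2^i\delta^2$. On $\mathcal A_1$, both $f$ and $\hat f$ are within $H_{\mu_{R,i}}$-distance $2^i\delta$ of $R$. Hence $d(\hat f,f)\le\Omega(2^i\delta)+\eta$. By (6.3), the event that $\mathcal A_1$ occurs with this index has probability at most $e^{-(2^{i-1}-1)/6}$. Sum over $i$ and over the runs. Letting $\eta\to0$ proves (1.4).

**II (Lower bound).** Take a procedure of radius $r$ and any $R\in\mathcal R$. Run its design with responses drawn from $R$, and let $\mu$ be the average of the laws of $Z_1,\dots,Z_n$.

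Suppose that $f\in\Sigma$ and $f_0\in\Sigma_0$ are both within $H_\mu$-distance $1/(50\sqrt n)$ of $R$. Two applications of Lemma 3 with $\pi=R$ give, for every $B$,
$$|\mathbf P_{f_0}(B)-\mathbf P_f(B)|\le6\cdot2500^{-1/3}<\tfrac12 .$$
By (6.1), $d(f,f_0)\le2r$. This proves (1.2). ∎

6.1.2. *Proof of Lemma 1.* Let $\theta$ be the probability that a reading at $(z,a)$ is high. By Chebyshev's inequality, $\theta\ge3/4$ if $u(z)\ge a$, and $\theta\le1/4$ if $u(z)\le a/2$.

Imagine that the budget is unlimited. The number of high readings minus the number of low ones is a simple random walk, stopped at $-1$. If $\theta\ge3/4$, it never stops with probability $1-(1-\theta)/\theta\ge2/3$. Poisson thinning gives the first bound.

If $\theta\le1/4$, the mean duration of the walk is $1/(1-2\theta)\le2$. So the pairs with $u(z)\le a/2$ use at most $2\int K\,dm$ observations on average. The probability that any other pair is drawn is at most $m\{u(z)>a/2\}$. Markov's inequality gives the second bound. ∎

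6.1.3. *Proof of Lemma 2.* Put $v=(\sqrt{\pi'}+\sqrt{\bar\pi})/2$ and $e=\sqrt\pi-v$. Let $x=\|\sqrt\pi-\sqrt{\bar\pi}\|_2$ and $y=\|\sqrt\pi-\sqrt{\pi'}\|_2$. Then
$$\int\zeta v^2=0,\qquad2\int\zeta ve=\frac{x^2-y^2}2,\qquad\Big|\int\zeta e^2\Big|\le\|e\|_2^2\le\frac{(x+y)^2}4 .$$
Hence $\int\zeta\pi\ge(x^2-2xy-3y^2)/4\ge x^2/8-5y^2/4$. ∎

6.1.4. *Proof of Lemma 3.* Let $S_i=\sum_{j\le i}H_{Z_j}^2(\pi,\pi')$ and $0<\eta<1$. Let $\Lambda$ be the product of the ratios $(\pi'/\pi)(Z_i,Y_i)$ over those $i$ with $S_i\le\eta$. This condition is known before $Y_i$ is observed.

Under $\mathbf P$, the variable $\sqrt\Lambda$ divided by the corresponding product of the numbers $1-H_{Z_i}^2/2$ has mean one. That product is at least $1-\eta/2$. Since also $\mathbf E\Lambda\le1$, we get $\mathbf E(1-\sqrt\Lambda)^2\le\eta$, and so $\mathbf E(1-\Lambda)_+\le2\sqrt\eta$. Therefore
$$\mathbf P'(B)\ge\mathbf E\,\Lambda\, I\{B,\ S_n\le\eta\}\ge\mathbf P(B)-2\sqrt\eta-\mathbf ES_n/\eta .$$
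Take $\eta=(\mathbf ES_n)^{2/3}$. If $\mathbf ES_n=0$, let $\eta\to0$ instead; if $\mathbf ES_n\ge1$, there is nothing to prove. Apply the same bound to $B^c$. ∎

**6.2. Proof of Theorem 2.** The next lemma extends the random-sign bound of Ingster (1993) to sequential designs.

**Lemma 4.** *Let $g_1,\dots,g_J$ have disjoint supports, and put $\mathcal E_j=\sum_{i\le n}g_j^2(Z_i)$. Suppose that an event $B$ satisfies $\mathbf P_{f_0}(B)-\mathbf P_f(B)\ge1/2$ for all $f=f_0+\sum_j\pm g_j$. Then*
$$\mathbf E_{f_0}\sum_j\min(1,\mathcal E_j^2)\ge c_0:=1/3136 .$$

6.2.1. *Proof of the theorem.*

**I (Upper bound).** Let $m$ satisfy the constraint defining $\mathcal C(\mathcal G)$, with $\int a^{-2}dm<\infty$. Inspect $u=|f|$ with intensity $3m$ and budget $n$. A reading is the absolute value of the mean of $\lceil64/a^2\rceil\le65/a^2$ responses.

By Lemma 1, the inspection passes with probability at most $e^{-2}<1/6$ under each $g\in\mathcal G$. Under $0$ it fails with probability at most $390\,n^{-1}\int a^{-2}dm$. Since $\mathcal C(\mathcal G)\ge1$, the upper bound follows.

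**II (Lower bound).** We turn a test into a measure $m$. Take a test with $n$ observations and both errors at most $1/6$, and let $T_z$ be the number of observations at $z$.

Fix $g\in\mathcal G$. Apply Lemma 4 to the restrictions of $g$ to the cells of a finite Borel partition. Let the partitions refine so as to separate points. The sums in Lemma 4 are bounded by $n$, so dominated convergence gives
$$\mathbf E_0\sum_z\min\big(1,T_z^2g^4(z)\big)\ge c_0. \tag{6.4}$$
Define
$$m(A\times da)=c_0^{-1}\,\mathbf E_0\sum_{z\in A,\ T_z\ge1}4a^3T_z^2\,I\{0<a\le T_z^{-1/2}\}\,da .$$
This measure does not depend on $g$. Inequality (6.4) says that $m\{|g(z)|\ge a\}\ge1$. Finally,
$$\int a^{-2}dm=2c_0^{-1}\,\mathbf E_0\sum_zT_z=2n/c_0 .$$
Thus $\mathcal C(\mathcal G)\le2n/c_0$. ∎

6.2.2. *Proof of Lemma 4.* Expectations are taken under $f_0$. Put $W_j=\sum_ig_j(Z_i)\xi_i$. The mixture $\bar{\mathbf P}$ over uniform signs has likelihood ratio
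$$\Lambda=\prod_j\cosh(W_j)\,e^{-\mathcal E_j/2}.$$

Let $\eta=1/784$. Stop all sums just before the first observation that would make $\sum_j\mathcal E_j^2>\eta$. This is decided once $Z_i$ is chosen. Mark the stopped quantities by a tilde.

The processes $\tilde W_j^2-\tilde{\mathcal E}_j$ and $\tilde W_j^4-6\tilde W_j^2\tilde{\mathcal E}_j+3\tilde{\mathcal E}_j^2$ are martingales starting at zero. The Cauchy–Schwarz inequality therefore gives
$$\mathbf E\tilde W_j^4\le36\,\mathbf E\tilde{\mathcal E}_j^2,\qquad\mathbf E(\tilde W_j^2-\tilde{\mathcal E}_j)^2\le37\,\mathbf E\tilde{\mathcal E}_j^2 .$$
Martingales with different $j$ never move at the same time, so they are orthogonal. Since $\ln\cosh x\ge x^2/2-x^4/12$,
$$\mathbf E(1-\tilde\Lambda)_+\le\mathbf E(-\ln\tilde\Lambda)_+\le\tfrac12\sqrt{37\eta}+3\eta\le\tfrac14 .$$
If no stop occurs, then $\Lambda=\tilde\Lambda$. Hence
$$\tfrac12\le\mathbf P_{f_0}(B)-\bar{\mathbf P}(B)\le\tfrac14+\mathbf P_{f_0}\Big\{\sum_j\mathcal E_j^2>\eta\Big\}\le\tfrac14+\eta^{-1}\,\mathbf E\sum_j\min(1,\mathcal E_j^2).$$
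This proves the lemma. ∎

**6.3. Proof of Theorem 3.** We need two standard facts.

**Lemma 5.** *Let $\|v\|_{C^b}\le Q'$ on $[0,1]^s$. The constants below depend only on $b,s,Q'$.*

1. *For $|\nu|<b$, $z\in[0,1]^s$ and $0<h\le1/2$ there are at most $C$ points $z_j\in[0,1]^s$ and weights $|w_j|\le C$, not depending on $v$, such that*
$$\Big|h^{-|\nu|}\sum_jw_jv(z_j)-D^\nu v(z)\Big|\le Ch^{b-|\nu|}.$$
2. *If $S=\|v\|_\infty$, then $\operatorname{Leb}\{|v|\ge S/2\}\ge cS^{s/b}$.*

6.3.1. *Proof of the theorem.* For $0<\rho\le1$ put
$$F(\rho)=\begin{cases}\rho^{-p^*},&p<p^*,\\ \rho^{-p^*}\ln(e/\rho),&p=p^*,\\ \rho^{-(2\beta+s)/(\beta'+s/p)},&p>p^*.\end{cases}$$
Then $F(\psi_n)\asymp n$.

**I (Upper bound).** As in Theorem 1, it suffices to construct one run that accepts with probability at least $1/2$ on $\Sigma_0$, and to repeat it $\ell$ times.

**1. Estimation.** Put $\bar e=e_{n_1}(\Sigma_0)+\psi_n$. From $n_1$ observations obtain an estimator whose loss is at most $\bar e$ with probability at least $2/3$ on $\Sigma_0$. Replace it by the first point of a countable dense subset of $\Sigma_0$ that lies within $2\bar e$ of it. If there is none, take any fixed point of $\Sigma_0$. The result $\hat f\in\Sigma_0$ has loss at most $3\bar e$ with probability at least $2/3$ on $\Sigma_0$.

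Put $\rho=A\bar e$, with a large constant $A$. If $\rho>1$, we may always accept, because the loss is bounded. Assume $\rho\le1$.

**2. Inspection.** We inspect $u=|D^\nu(f-\hat f)|$. For a level $a\le1$, apply Lemma 5(1) to $f$ with $h=ca^{1/\beta'}$, and average $\lceil Ca^{-2}h^{-2k}\rceil$ responses at each $z_j$. This gives a reading with $K(a)\le Ca^{-p^*}$.

If $p<\infty$, define $a^*\in[\rho,1]$ by $(a^*/\rho)^p=(a^*)^{-s/\beta'}$. Use the levels $2^j\rho\le a^*$, $j\ge0$, with intensities $2^{jp}\operatorname{Leb}$. If $p=\infty$, use the single level $\rho$ with intensity $\rho^{-s/\beta'}\operatorname{Leb}$. Summing a geometric progression gives $\int K\,dm\le CF(\rho)$ in all cases.

Suppose that $\|u\|_p\le3\bar e$. Then $m\{u>a/2\}\le2(6/A)^p$ for $p<\infty$. For $p=\infty$ this measure is zero if $A\ge6$. By Lemma 1, for large $A$ the inspection fails with conditional probability at most $1/6$. So the run accepts with probability at least $1/2$ on $\Sigma_0$.

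**3. The risk.** Let $f\in\Sigma$ be arbitrary and $\|u\|_p=t\rho$, with $t\ge2$. Suppose first that $p<\infty$.

If $\|u\|_\infty\le2a^*\sqrt t$, then $\min(u,a^*)\ge u/(2\sqrt t)$. Therefore
$$m\{u\ge a\}\ge2^{-p}\Big(\rho^{-p}\int\min(u,a^*)^p-1\Big)\ge2^{-p}\big((\sqrt t/2)^p-1\big).$$

If $\|u\|_\infty>2a^*\sqrt t$, then Lemma 5(2) with $b=\beta'$ gives $\operatorname{Leb}\{u\ge a^*\}\ge c(a^*\sqrt t)^{s/\beta'}$. The highest level alone yields $m\{u\ge a\}\ge ct^{s/(2\beta')}$.

For $p=\infty$, Lemma 5(2) gives $m\{u\ge a\}\ge ct^{s/\beta'}$ directly.

In every case the conditional probability of passing is at most $C\exp(-ct^{c'})$, for some $c'>0$. Hence each run contributes at most $C\rho^q$ to $\mathbf E_f\,d^q(\hat f,f)I\{\mathcal A\}$. This proves the upper bound.

**II (Lower bound).** Take a procedure of radius $r$. On $\Sigma_0$ its loss exceeds $r$ with probability at most $\alpha+\gamma\le1/3$. Thus $r\ge e_n(\Sigma_0)$.

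Fix a nonzero smooth function $\chi$ supported inside $(0,1)^s$. For a dyadic cube $\Delta$ with side $h$ and corner $z_\Delta$, put
$$g_\Delta(z)=c_1h^\beta\chi\big((z-z_\Delta)/h\big).$$
Choose $c_1$ so small that $|g_\Delta|\le h^\beta$ and that $f_0+\sum\pm g_\Delta\in\Sigma$ for every family of cubes of equal side. For a family of $M$ cubes, the distance of this function from $f_0$ is
$$c_2h^{\beta'}(Mh^s)^{1/p}, \tag{6.5}$$
with $c_2>0$. Put $\rho=4r/c_2$. We may assume that $\rho$ is less than a small constant.

Let $T_\Delta$ be the number of design points in $\Delta$, and put
$$G_h=h^{-2\beta}\sum_{\Delta\text{ of side }h}\min\big(1,(h^{2\beta}T_\Delta)^2\big).$$
Write $x_{i,h}=h^{2\beta}T_\Delta$ for the cube of side $h$ containing $Z_i$. Then $G_h=\sum_i\min(x_{i,h},x_{i,h}^{-1})$. Halving $h$ divides $x_{i,h}$ by at least $4^\beta$. Hence, for every realization of the design,
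$$\sum_{h\text{ dyadic}}G_h\le\frac{2n}{1-4^{-\beta}}. \tag{6.6}$$

Let $p<\infty$, and consider dyadic $h$ with
$$\rho^{1/\beta'}\le h\le\rho^{1/(\beta'+s/p)}. \tag{6.7}$$
The number $h^{-s}(\rho/h^{\beta'})^p$ lies in $[1,h^{-s}]$. Let $M$ be its ceiling. Then (6.5) exceeds $2r$. By (6.1), Lemma 4 applies to every family of $M$ cubes of side $h$, with $\mathcal E_\Delta\le h^{2\beta}T_\Delta$. Averaging over these families gives
$$\mathbf E_{f_0}G_h\ge\frac{c_0\,h^{-2\beta-s}}M\ge\frac{c_0}2\,\rho^{-p}h^{\beta'(p-p^*)} .$$
There are of order $\ln(1/\rho)$ dyadic values in (6.7), and the sum of the right-hand sides over them is at least $cF(\rho)$.

For $p=\infty$, take $M=1$ and the smallest dyadic $h$ with $h^{\beta'}\ge\rho$. The same argument gives $\mathbf E_{f_0}G_h\ge c_0h^{-2\beta-s}\ge cF(\rho)$.

Now (6.6) yields $F(\rho)\le Cn$, that is, $r\ge c\psi_n$. The middle inequality of the theorem is (1.1). ∎

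6.3.2. *Proof of Lemma 5.* On polynomials of degree less than $b$, the functional $P\mapsto D^\nu P(0)$ is a linear combination of values on a fixed finite grid in $[0,1]^s$. Scale this grid by $h$, move its origin to $z$, and reflect coordinates so that it stays in the cube. Taylor's formula gives part 1.

Part 2 is immediate for $b\le1$. For $b>1$, part 1 with $|\nu|=1$ and $h=cS^{1/b}$ gives $\|\nabla v\|_\infty\le CS^{1-1/b}$. So $|v|\ge S/2$ within distance $cS^{1/b}$ of a point where $|v|=S$. ∎

## 7. Appendix. Proofs of Propositions 1–5

**7.1. Proof of Proposition 1.** Let $d$ be $0$ within each $\Sigma_j$ and $1$ between them, and take $\alpha=\gamma=1/6$. Then $\Omega(\delta)=0$ for $\delta^2<\mathcal I$, and $\Omega(\delta)=1$ for $\delta^2>\mathcal I$.

A test, together with a fixed $\hat f\in\Sigma_0$, is a procedure of every positive radius. So (1.2) gives $n^*\ge1/(2500\,\mathcal I)$.

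Conversely, if $\mathcal I>0$, apply (1.4) with $\delta=\sqrt{\mathcal I}/5$, noting that $1+6\ln18<25$. We obtain a procedure of radius less than one with $\hat f\in\Sigma_0$. Its event $\mathcal A$ is the required test. ∎

**7.2. Proof of Proposition 2.** If two Gaussian means differ by $x$, then $H_z^2=2(1-e^{-x^2/8})$. Hence $c(L)|x|\le H_z\le|x|/2$ for $|x|\le2L$.

The choice $R=\pi_0$, $f_0=0$ gives $\Omega(\delta)\ge\omega(\delta)$. If $f$ and $f_0$ are within $H_\mu$-distance $\delta$ of any $R$, then $g=(f-f_0)/2\in\Sigma$ and $\|Tg\|_{L_2(\mu)}\le\delta/c(L)$. Thus $\Omega(\delta)\le2\omega(\delta/c(L))$.

Convexity gives $\omega(t\delta)\le t\,\omega(\delta)$ for $t\ge1$. All the assertions now follow from Theorem 1 and (1.1). ∎

**7.3. Proof of Proposition 3.** By Corollary 1 and Proposition 2, $r_n\to0$ if and only if $\omega(\delta)\to0$. This is equivalent to the existence of one probability measure $\mu$ such that, for every $\epsilon>0$,
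$$\|g\|\le\epsilon\|g\|_\infty+C_\epsilon\|g\|_{L_2(\mu)}\qquad\text{for all }g\in C(\mathcal Z). \tag{7.1}$$
Indeed, (7.1) clearly implies $\omega(\delta)\to0$. Conversely, by homogeneity $\omega(\delta)\to0$ gives (7.1) for $\epsilon=1/j$ with some measure $\mu_j$. Take $\mu=\sum_{j\ge1}2^{-j}\mu_j$.

Write $\|g\|=\|Vg\|_X$, where $V$ is a bounded operator into a Banach space $X$. For operators on $C(\mathcal Z)$, (7.1) is equivalent to weak compactness (Diestel, Jarchow and Tonge (1995), Chapter 15). Such an operator is weakly compact if and only if it is bounded below on no infinite-dimensional subspace (Pełczyński (1965)). ∎

**7.4. Proof of Proposition 4.** Let $J$ be large, $M=4^J$ and $K=\lceil32\ln J\rceil$. Take $\mathcal Z=\{1,\dots,M\}\cup\{-1,1\}^M$. For $\theta\in\mathbf R^M$ with $\|\theta\|_2=1$ and $\|\theta\|_\infty\le K^{-1/2}$, put
$$g_\theta(i)=\theta_i,\qquad g_\theta(y)=M^{-1/2}I\{\langle\theta,y\rangle\ge\sqrt K/4\}.$$
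Let $\mathcal G$ consist of these functions.

Take $K$ responses at each $i$, and let $y_i$ be the sign of their sum. Under $g_\theta$, the variable $\langle\theta,y\rangle$ has mean at least $\frac23\sqrt K$ and variance at most one. So $g_\theta(y)=M^{-1/2}$ with probability tending to one, and $16M$ further responses at $y$ complete a test. Hence $n^*\le(K+16)M$.

Now draw $j$ uniformly from the integers in $[J/2,J]$. Give $\theta$ the values $\pm2^{-j}$, with independent signs, on $4^j$ coordinates chosen uniformly, and zero elsewhere. For all $z$ and $a$,
$$\Pr\{|g_\theta(z)|\ge a\}\le\frac3{JMa^2}.$$
For $z=i$ this follows by summing over $j$. For $z=y$ it follows from Hoeffding's bound $e^{-K/32}\le1/J$. Averaging the constraint on $m$ over $\theta$ gives $\mathcal C(\mathcal G)\ge JM/3$. ∎

**7.5. Proof of Proposition 5.** Let $f=\sum\theta_\Delta g_\Delta$, summed over all $J=h^{-s}$ dyadic cubes of side $h$, with independent uniform signs. For any design the signs are independent under the posterior, with odds $e^{2V_\Delta}$, where $V_\Delta=\sum_ig_\Delta(Z_i)Y_i$.

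In the notation of Lemma 4, $V_\Delta=\theta_\Delta\mathcal E_\Delta+W_\Delta$, so $\mathbf E|V_\Delta|\le1+2\,\mathbf E\mathcal E_\Delta$. The average of these bounds over the cubes is at most $x=1+2nh^{2\beta+s}$. With probability at least $0.9$, at least half of the cubes therefore have $|V_\Delta|\le20x$. On this event, the posterior number of errors of any guess of the signs dominates a binomial variable with parameters $\lfloor J/2\rfloor$ and $e^{-40x}/2$.

For $p<\infty$, take $h\asymp n^{-1/(2\beta+s)}$. The binomial variable is then at least $cJ$ with probability tending to one. For $p=\infty$, take $h\asymp(\ln n/n)^{1/(2\beta+s)}$, with a constant so small that $40x\le\frac12\ln J$. The binomial variable is then positive with probability tending to one.

Apply this to the sign vector whose function is nearest to the estimator. By (6.5) and the triangle inequality, the loss is at least $ch^{\beta'}$ with probability at least $0.9-o(1)$. ∎

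## REFERENCES

[1] Aaronson, S. (2008). Quantum certificate complexity. *J. Comput. System Sci.* **74**, 313–322.

[2] Albert, A.E. (1961). The sequential design of experiments for infinitely many states of nature. *Ann. Math. Statist.* **32**, 774–799.

[3] Aronow, P.M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

[4] Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528–551.

[5] Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46**, 3767–3804.

[6] Berman, P., Raskhodnikova, S. and Yaroslavtsev, G. (2014). $L_p$-testing. *Proc. STOC*, 164–173.

[7] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

[8] Cai, T.T. and Low, M.G. (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202–228.

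[9] Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Statist.* **7**, 2875–2923.

[10] Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Adv. Neural Inf. Process. Syst.* **18**.

[11] Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* **30**, 755–770.

[12] Diestel, J., Jarchow, H. and Tonge, A. (1995). *Absolutely Summing Operators*. Cambridge University Press.

[13] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

[14] Foster, D.J., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *Proc. COLT*.

[15] Hoffmann, M. and Lepski, O. (2002). Random rates in anisotropic regression. *Ann. Statist.* **30**, 325–396.

[16] Ingster, Yu.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**.

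[17] Karnin, Z. (2016). Verification based solution for structured MAB problems. *Adv. Neural Inf. Process. Syst.* **29**.

[18] Lee, J.C.H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. SODA*. arXiv:1904.09228.

[19] Lee, Y., Barber, R.F. and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.

[20] Lepski, O.V. (1997). How to improve accuracy of estimation. SFB 373 Discussion Paper 1997,21, Humboldt University, Berlin.

[21] Levi, R., Ron, D. and Rubinfeld, R. (2013). Testing properties of collections of distributions. *Theory Comput.* **9**, 295–347.

[22] Low, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

[23] Mukherjee, S., Tripathy, A. and Nowak, R. (2022). Chernoff sampling for active testing and extension to active regression. *Proc. AISTATS*. arXiv:2012.08073.

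[24] Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *Proc. ALT*.

[25] Pełczyński, A. (1965). On strictly singular and strictly cosingular operators, I. *Bull. Acad. Polon. Sci.* **13**, 31–36.

[26] Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.

[27] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.
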